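# A polynomial–exponential dichotomy for a path–following algorithm for LCP based on weighted Chen–Harker–Kanzow residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Burke derived a polynomial interior point algorithm for the monotone linear complementarity problem from Chen–Harker–Kanzow smoothing by rescaling the Newton equations. We ask how much of this rescaling is needed. We keep the unscaled direction and the backtracking rules of the non–interior algorithm of Burke and Xu, but multiply each component of the residual by a weight $\omega(\rho)$, where $\rho$ measures $|x_i-y_i|$ against $\sqrt\mu$. The weight is nondecreasing and $\omega(\rho)/\rho$ is nonincreasing. If the weight grows linearly and the neighborhood is narrow enough, then $O(\sqrt n\log(1/\epsilon))$ iterations reduce $\mu$ by the factor $\epsilon$, and the iterates are interior. If it grows sublinearly, then for every width of the neighborhood there are monotone problems of polynomial bit length on which the algorithm, started exactly on the central path, does not approach the solution within $2^{\Omega(n)}$ iterations. The same holds for the linear weight once the width exceeds a constant. In particular, the unweighted algorithm of Burke and Xu is not polynomial.

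**Key words.** linear complementarity – smoothing – non–interior path following – polynomial complexity – exponential lower bound

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semi–definite, not necessarily symmetric, and let $q\in\mathbb R^n$. These data define the *monotone linear complementarity problem*

**LCP:** Find $(x^*,y^*)$ with
$$y^*=Mx^*+q,\qquad x^*\ge0,\quad y^*\ge0,\quad (x^*)^Ty^*=0 .$$

Its *central path* consists of the positive solutions of $y=Mx+q$ and $x_iy_i=\mu$, $i=1,\dots,n$, for $\mu>0$. The smoothing methods of Chen and Harker [4] and Kanzow [7] follow this path by means of the function
$$\upsilon_\mu(a,b)=\frac{a+b}2-h_\mu(a,b),\qquad h_\mu(a,b)=\sqrt{\frac{(a-b)^2}4+\mu}\,.\tag{1}$$
It vanishes exactly when $a,b>0$ and $ab=\mu$, so no sign restriction has to be placed on the iterates. We write $\Upsilon_\mu(x,y)$ for the vector with components $\upsilon_\mu(x_i,y_i)$.

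The first polynomial bound for a method of this origin is due to Xu and Burke [12]. They replace $h_\mu(x_i,y_i)$ in the Jacobian by its value $(x_i+y_i)/2$ on the path, and they multiply the $i$th residual by the same quantity. The resulting algorithm is an interior point method, and they suggest that a non–interior implementation might admit a similar bound. The natural candidate is the algorithm of Burke and Xu [2], which takes damped unscaled Newton steps in the neighborhood $\|\Upsilon_\mu(x,y)\|\le\beta\sqrt\mu$.

For that algorithm, global linear convergence is proved in [2] at a rate that depends on the problem. Later bounds for related methods involve a condition number of $M$ [3] or a power of $1/\epsilon$ [6]. Recently Dai, Diao, Liu and Zhang [5] obtained a polynomial smoothing Newton method for symmetric cone programming. Their analysis measures proximity in local norms built from the Hessian of a barrier augmented Lagrangian. It does not address methods that simply test the size of the residual.

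Here we isolate the factor by which Xu and Burke multiply the residual, and ask how far it can be weakened. Call $\omega:[1,\infty)\to[1,\infty)$ a *weight* if $\omega(1)=1$, $\omega$ is nondecreasing, and $\omega(\rho)/\rho$ is nonincreasing. Define
$$\omega_\infty:=\lim_{\rho\to\infty}\frac{\omega(\rho)}\rho\in[0,1]$$
and
$$r_\mu(x,y):=\frac1{\sqrt\mu}\Big(\sum_{i=1}^n\omega(\rho_i)^2\,\upsilon_\mu(x_i,y_i)^2\Big)^{1/2},\qquad \rho_i:=\frac{h_\mu(x_i,y_i)}{\sqrt\mu}.\tag{2}$$
For $\omega\equiv1$, the condition $r_\mu\le\beta$ is the neighborhood of [2]. For $\omega(\rho)=\rho$, the $i$th residual is multiplied by $h_\mu(x_i,y_i)$. This is the factor of [12], in the form that remains positive outside the orthant. Weights such as $\rho^p$, $0<p<1$, and $\rho/(1+\log\rho)$ lie in between.

We run the algorithm of [2] with $r_\mu$ in place of the unweighted residual, and prove that it is polynomial for some width $\beta$ if and only if $\omega_\infty>0$. The rescaling of the direction can therefore be dropped, but the rescaling of the residual cannot be weakened by any unbounded factor.

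The upper bound is a short step argument of the usual kind. The main result is the lower bound. It holds for every choice of the backtracking constants, from a starting point that lies exactly on the central path. We know of no published superpolynomial lower bound for the algorithm of [2]. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [1] for interior point methods is of a different nature, since its data have exponentially many bits.

Section 2 collects the estimates for the weighted residual and the unscaled direction. The algorithm and the two complexity theorems are given in Section 3, and the lower bound is proved in Section 4. Section 5 discusses the scope of the results.

As for notation, $\|\cdot\|$ is the 2–norm, and a capital letter such as $X$ stands for the diagonal matrix of the corresponding vector. The minimum of two vectors is taken componentwise. We call $(x_i,y_i)$ a *pair*, and we abbreviate $\upsilon_\mu(x_i,y_i)$ and $h_\mu(x_i,y_i)$ to $\upsilon_i$ and $h_i$.

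## 2. The weighted residual and the unscaled direction

For any $(x,y)$ and $\mu>0$, put $\hat x=x-\Upsilon_\mu(x,y)$ and $\hat y=y-\Upsilon_\mu(x,y)$. By (1),
$$\hat x_i>0,\quad \hat y_i>0,\quad \hat x_i\hat y_i=\mu,\quad \hat x_i+\hat y_i=2h_i,\quad \hat x_i-\hat y_i=x_i-y_i .\tag{3}$$
The function $\upsilon_\mu$ is concave, its gradient at $(x_i,y_i)$ is $(\hat y_i,\hat x_i)/(2h_i)$, and
$$\upsilon_i\le\min\{x_i,y_i\}\le\upsilon_i+\sqrt\mu .\tag{4}$$
At a point with $y=Mx+q$, the Newton equations for $\Upsilon_\mu=0$ are therefore
$$M\Delta x-\Delta y=0,\qquad \hat Y\Delta x+\hat X\Delta y=-(\hat X+\hat Y)\Upsilon_\mu(x,y).\tag{5}$$
They have a unique solution because $M+\hat X^{-1}\hat Y$ is positive definite. Erasing the hats in (5) gives the rescaled direction of [12].

**Lemma 1.** *Let $\mu>0$.*

(a) *If $x_i+y_i\ge0$, then $h_i|\upsilon_i|\le|x_iy_i-\mu|$, and hence*
$$\frac{\omega(\rho_i)|\upsilon_i|}{\sqrt\mu}\le\frac{\omega(\rho_i)}{\rho_i}\,\Big|\frac{x_iy_i}\mu-1\Big| .\tag{6}$$

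(b) *Let $y=Mx+q$, let $(\Delta x,\Delta y)$ solve (5), and set $(x^+,y^+)=(x+\Delta x,y+\Delta y)$. There is $\xi\in\mathbb R^n$ with*
$$x_i^+=\hat x_i(1+\xi_i),\qquad y_i^+=\hat y_i(1-\xi_i),\qquad x_i^+y_i^+=\mu(1-\xi_i^2).\tag{7}$$
*Moreover $\|\xi\|^2\le6t^2$, where $t=\mu^{-1}\big(\sum_ih_i^2\upsilon_i^2\big)^{1/2}$.*

*Remark 1.* Part (a) is a variant of [12, Lemma 1]. When $\omega_\infty=0$, it shows that $r_\mu$ overlooks any bounded relative error in $x_iy_i$ for a pair with $x_i+y_i\ge0$ and sufficiently large $\rho_i$.

*Remark 2.* If $\beta<\omega_\infty/2$, then $r_\mu\le\beta$ gives $|\upsilon_i|<\mu/(2h_i)\le\min\{\hat x_i,\hat y_i\}$, so the neighborhood lies in the positive orthant. If $\beta>\omega_\infty/2$, the test admits pairs with a negative entry, because the contribution of the pair $(a,0)$ to $r_\mu$ tends to $\omega_\infty/2$ as $a\to\infty$.

*Proof.* Part (a) follows from the identity $\upsilon_i\big(\frac{x_i+y_i}2+h_i\big)=x_iy_i-\mu$.

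For (b), the second equation in (5) reads $\hat y_i(x_i^+-\hat x_i)+\hat x_i(y_i^+-\hat y_i)=0$, which gives (7). Thus $\Delta x_i=\hat x_i\xi_i-\upsilon_i$ and $\Delta y_i=-\hat y_i\xi_i-\upsilon_i$. Since $|\hat x_i-\hat y_i|\le2h_i$ and $h_i^2\ge\mu$,
$$0\le\Delta x^T\Delta y=-\mu\|\xi\|^2-\sum_i\upsilon_i(\hat x_i-\hat y_i)\xi_i+\sum_i\upsilon_i^2\le\mu\big(-\|\xi\|^2+2t\|\xi\|+t^2\big).$$
Hence $\|\xi\|\le(1+\sqrt2)t$. □

## 3. The algorithm

**Algorithm 1.** Fix a weight $\omega$, a width $\beta>0$, and constants $\sigma_1,\sigma_2,\alpha_1,\alpha_2\in(0,1)$. Start from $(x^0,y^0)$ and $\mu^0>0$ with $y^0=Mx^0+q$ and $r_{\mu^0}(x^0,y^0)<\beta$. For $k=0,1,\dots$ do the following.

1. Let $\gamma^k$ be the largest $\gamma\in\{\sigma_2,\sigma_2\alpha_2,\sigma_2\alpha_2^2,\dots\}$ with
$$r_{(1-\gamma)\mu^k}(x^k,y^k)\le\beta,\tag{8}$$
and set $\mu^{k+1}=(1-\gamma^k)\mu^k$.
2. Let $(\Delta x^k,\Delta y^k)$ solve (5) at $(x^k,y^k)$ with $\mu=\mu^{k+1}$.
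3. Let $\lambda^k$ be the largest $\lambda\in\{1,\alpha_1,\alpha_1^2,\dots\}$ with
$$r_{\mu^{k+1}}(x^k+\lambda\Delta x^k,y^k+\lambda\Delta y^k)^2\le(1-\sigma_1\lambda)\,r_{\mu^{k+1}}(x^k,y^k)^2,\tag{9}$$
and set $(x^{k+1},y^{k+1})=(x^k,y^k)+\lambda^k(\Delta x^k,\Delta y^k)$. If there is no such $\lambda$, stop with failure.

*Remark 3.* Every iterate satisfies $r_{\mu^k}(x^k,y^k)<\beta$, so $\gamma^k$ exists by continuity. For $\omega\equiv1$, the derivative of $r_{\mu^{k+1}}^2$ along the Newton direction is $-2r_{\mu^{k+1}}^2$, so Step 3 never fails. In this case Algorithm 1 is the method of [2], up to the normalization of the constants. That method begins its cycle with the Newton step, which only shifts the indices when the starting point is on the central path.

We first show that a weight of linear growth gives the usual short step bound.

**Theorem 1.** *Suppose that $\omega_\infty>0$ and $\beta\le(1-\sigma_1)\omega_\infty^2/12$. Then Algorithm 1 never fails, and for all $k\ge1$,*
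$$(x^k,y^k)>0,\qquad (x^k)^Ty^k\le n\mu^k,\qquad \gamma^k\ge\min\Big\{\sigma_2,\ \frac{\alpha_2\beta}{2(\sqrt n+\beta)}\Big\}.$$

*Proof.* Fix $k\ge0$ and write $\mu=\mu^{k+1}$ and $r=r_\mu(x^k,y^k)\le\beta$. Since $\omega(\rho)\ge\omega_\infty\rho$, the number $t$ of Lemma 1(b) is at most $r/\omega_\infty$. Therefore
$$\|\xi\|^2\le\frac{6\beta r}{\omega_\infty^2}\le\frac{(1-\sigma_1)r}2\le\frac\beta2<1 .$$
By (7), $(x^+,y^+)>0$ and $(x^+)^Ty^+\le n\mu$. By (6) and (7), $r_\mu(x^+,y^+)\le\|\xi\|^2\le(1-\sigma_1)r$, so $\lambda^k=1$. The same two relations give
$$r_{(1-\gamma)\mu}(x^+,y^+)\le\frac{\beta/2+\gamma\sqrt n}{1-\gamma}.$$
The right side is at most $\beta$ for every $\gamma\le\beta/(2(\sqrt n+\beta))$, which proves the bound on $\gamma^{k+1}$. □

Under these hypotheses, and with the constants fixed, $\mu^k\le\epsilon\mu^0$ after $O(1+\sqrt n\log(1/\epsilon))$ iterations. For data of length $L$ and $\mu^0\le2^{O(L)}$, the standard rounding argument [8] then yields a solution after $O(\sqrt nL)$ iterations.

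The next theorem is our main result. Its hypothesis holds for every $\beta>0$ when $\omega_\infty=0$.

**Theorem 2.** *Let $\kappa=\min\{(1-\alpha_2)/2,\ \alpha_2\sqrt{1-\sigma_1}\}$, and suppose that*
$$\beta>\frac{2000}{\alpha_2\kappa}\,\omega_\infty .\tag{10}$$
*There is a constant $C$ such that, for every sufficiently large integer $m$, there exist an LCP and a point $(x^0,y^0)$ with the following properties.*

(i) *The dimension is $n\le Cm$. The matrix $M$ is positive semi–definite and lower triangular with positive diagonal, so the solution $(x^*,y^*)$ is unique. All entries of $M,q,x^0,y^0$ are rational numbers of at most $Cm^{3/2}$ bits.*

(ii) *The point $(x^0,y^0)$ lies on the central path, with $\mu^0=1$.*

(iii) *Every iterate of index $k\le2^m$ that Algorithm 1 generates from this point satisfies*
$$\|x^k-x^*\|\ge1,\qquad \|\min\{x^k,y^k\}\|_\infty\ge2^{-Cm^{3/2}},\qquad \mu^k\ge2^{-Cm^{3/2}} .$$

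Call the algorithm *polynomial* if, from every rational point of the central path, it reaches $\mu^k\le\epsilon\mu^0$ in a number of iterations that is polynomial in $\log(1/\epsilon)$ and in the length of $(M,q,x^0)$. Theorems 1 and 2 combine as follows.

**Corollary 1.** *Fix $\sigma_1,\sigma_2,\alpha_1,\alpha_2$ and a weight $\omega$. Algorithm 1 is polynomial for some $\beta>0$ if and only if $\omega_\infty>0$. For $\omega(\rho)=\rho$, it is polynomial when $\beta\le(1-\sigma_1)/12$ and is not polynomial when $\beta>2000/(\alpha_2\kappa)$.*

## 4. The lower bound

The problem consists of four blocks. A *clock* dominates the residual, and forces full steps with a known reduction of $\mu$. Two groups of *launchers* make the first Newton step send one variable, the *driver*, almost to zero. The residual test does not detect this. Newton's method then only doubles the driver at each step, so $\mu$ becomes exponentially small before the driver recovers. The recovery must then pull a *chain* through $2^m$ sign patterns inside a very thin neighborhood.

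Two ingredients are classical. Up to signs, the matrix of the chain is the one Murty used against complementary pivoting [9], and its role resembles that of his parametric example [10]. That a primal barrier Newton step may overshoot the boundary after a reduction of $\mu$ was analyzed by Wright [11].

Throughout, $m$ is large in terms of $\omega$, $\beta$ and the backtracking constants. Let $\gamma$ be the trial value of Step 1 that satisfies
$$\alpha_2/\sqrt m<\gamma\le1/\sqrt m ,$$
and put
$$\nu=1-\gamma,\qquad P=\lceil6\sqrt m\,\rceil,\qquad K=\lceil2\cdot10^5\,m/\alpha_2^2\rceil,\qquad \delta=\frac{4^{-m}}{100m}.$$
Let $k_0$ be the least integer for which $\bar\mu:=\nu^{k_0}$ satisfies $(1+\beta)\sqrt{\bar\mu}\le\delta$. Let $\eta$ be the largest integer power of 2 with
$$4^{k_0}\eta\le\frac{\bar\mu}{100m},\tag{11}$$
and let $D=\eta^{-2}$. Then $k_0=O(m^{3/2})$ and $\log D=O(m^{3/2})$.

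Finally, put $\phi(s)=(1-s)^{-1/2}-1$, and let $\ell$ be the least positive integer with $\sqrt\ell\,\phi(\gamma)>\alpha_2\beta$. Since $\phi(\gamma)\ge\gamma/2$ and $\phi(\gamma)\to0$ as $m\to\infty$, we have $\ell=O(m)$ and
$$\alpha_2\beta<\sqrt\ell\,\phi(\gamma)\le\tfrac12(1+\alpha_2)\beta .\tag{12}$$

Each pair is written as $(x_i,y_i)=(da,b/d)$ with a scale $d\in\{1,D\}$. Its affine equation is
$$a-b=f,$$
where the *input* $f$ is an affine function of earlier pairs. Such equations define a system $y=Mx+q$ in which $M$ is lower triangular with positive diagonal. The blocks are listed in order.

* **Clock.** There are $\ell$ pairs with $d=1$ and $f=0$. They start at $(a,b)=(1,1)$.

* **Launchers.** For each $j\in\{2,3\}$ there are $K$ pairs with $d=D$ and $f=j-1/j$. They start at $(a,b)=(j,1/j)$. Let $B_j$ be the average of $b$ over group $j$.

* **Driver.** This is one pair $(a_0,b_0)$ with $d=D$, starting at $(1,1)$. Its input is
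$$f_0=f^*+p_2B_2+p_3B_3,\qquad p_2=2(u-f^*),\quad p_3=-3u,$$
where $f^*=P+4-1/(P+1)\le7\sqrt m$. The number $u$ is chosen in Lemma 2. For every $u$, the starting value of $f_0$ is zero.

* **Chain.** These are $m$ pairs with $d=1$, which we label $(x_1,y_1),\dots,(x_m,y_m)$. Their inputs are
$$f_1=f^*-2-a_0,\qquad f_{i+1}=x_i+y_i-c_i\quad(1\le i<m).\tag{13}$$
They start at $(x_i^0,1/x_i^0)$. Here $x_1^0=P+1$, and $x_{i+1}^0\ge1$ is a multiple of $4^{-m-1}$ chosen so that
$$c_i:=\Big(x_i^0+\frac1{x_i^0}\Big)-\Big(x_{i+1}^0-\frac1{x_{i+1}^0}\Big)\in[4^{-i},\,2\cdot4^{-i}].$$
This is possible because $s\mapsto s-1/s$ maps $[1,\infty)$ onto $[0,\infty)$ with slope at most 2.

The starting point is positive, satisfies all the affine equations, and has all products equal to 1. It is thus the point of the central path with $\mu^0=1$.

In the next two lemmas, a superscript $k$ on a variable refers to the sequence of *full* Newton steps from this point, the $k$th step being taken with $\mu=\nu^k$. We shall see afterwards that Algorithm 1 reproduces this sequence up to $k=k_0$. For a pair of scale $d$, put $\hat a=\hat x_i/d$. If $f^+$ is its input after a full step, then (7) and $a^+-b^+=f^+$ give
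$$a^+=\hat a\,\frac{2\mu+\hat af^+}{\mu+\hat a^2},\qquad b^+=\mu\,\frac{2\hat a-f^+}{\mu+\hat a^2}.\tag{14}$$

**Lemma 2.** *There is an integer multiple $u$ of $\eta$ such that*
$$\eta\le a_0^1\le3\eta,\qquad p_2^2+p_3^2\le K,\qquad f^*+|p_2|+|p_3|\le m .$$
*For this $u$, the matrix $M$ is positive semi–definite.*

*Proof.* Consider a pair of scale $D$ that starts at $(j,1/j)$, where $j\in\{1,2,3\}$. In the first step, $|x_iy_i-\mu|=\gamma$ and $h_i\ge D/4$. Lemma 1(a) gives $|\hat a-j|\le4\gamma/D^2$. For the launchers, (14) then yields
$$jB_j^1=1-\gamma s_j,\qquad s_j=\frac{j^2}{j^2+\nu}+O(D^{-2}).$$
The numbers $s_2$ and $s_3$ do not depend on $u$, and they tend to $4/5$ and $9/10$. So $0<s_2<s_3<1$ and $s_3-s_2\ge1/11$.

For the driver we obtain
$$f_0^1=\gamma\big(f^*s_2+u(s_3-s_2)\big),\qquad a_0^1=\hat a\,\frac{2\nu+\hat af_0^1}{\nu+\hat a^2},$$
where $\hat a$ does not depend on $u$ and tends to 1. Hence $a_0^1$ is an affine function of $u$ with slope in $(0,1)$. Let $u^*$ be the value at which $a_0^1=2\eta$. The corresponding $f_0^1$ tends to $-2$, so
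$$|u^*|\le11\,(3/\gamma+f^*)\le110\sqrt m/\alpha_2 .$$
Take a multiple $u$ of $\eta$ with $|u-u^*|\le\eta$. Then $a_0^1\in[\eta,3\eta]$, $|p_2|\le236\sqrt m/\alpha_2$ and $|p_3|\le333\sqrt m/\alpha_2$. The three claimed inequalities follow.

Now let $\Delta y=M\Delta x$. Each pair contributes $\Delta a\,\Delta b$ to $\Delta x^T\Delta y$, and the contribution of the clock is nonnegative. The launchers contribute
$$\sum(\Delta b)^2\ge K\big((\Delta B_2)^2+(\Delta B_3)^2\big)\ge(\Delta f_0)^2 .$$
The driver contributes $\Delta a_0(\Delta a_0-\Delta f_0)\ge\frac12(\Delta a_0)^2-\frac12(\Delta f_0)^2$. In the chain,
$$4\Delta x_i\Delta y_i=(\Delta x_i+\Delta y_i)^2-(\Delta f_i)^2 .$$
By (13) these terms telescope, so the chain contributes at least $-\frac14(\Delta f_1)^2=-\frac14(\Delta a_0)^2$. The total is nonnegative. □

The dimension is $n=\ell+2K+1+m=O(m)$. Since $f_{i+1}=2x_i-f_i-c_i$, the nonzero entries of $M$ are among $1$, $\pm2$, $\pm D^{-1}$, $D^{-2}$ and $-p_j/(KD^2)$. Together with $q=y^0-Mx^0$, this establishes parts (i) and (ii) of Theorem 2.

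The following lemma shows that, for $k_0$ steps, the residual sees little besides the clock.

**Lemma 3.** *Let $0\le k\le k_0$ and $\mu\in\{\nu^k,\nu^{k+1}\}$. Then $0<a_0^k\le1$, and the residual (2) of $(x^k,y^k)$, computed with the clock pairs omitted, is at most $\kappa\beta$.*

*Proof.* We repeatedly use the following implication, valid for $\gamma\le1/3$:
$$|x_iy_i/\nu^k-1|\le\gamma\quad\Longrightarrow\quad|x_iy_i/\nu^{k+1}-1|\le3\gamma .\tag{15}$$

*Launchers.* Each launcher pair is a monotone problem of dimension one on its own. Suppose that it is positive and satisfies the left side of (15) at index $k$, as it does at $k=0$. Then Lemma 1 gives $\xi^2\le54\gamma^2\le\gamma$ in the next step. By (7), the pair stays positive and satisfies the left side of (15) at every index, with $ab\le1$. Since $a=b+f>3/2$, we get $0<b<1$ and $x_i-y_i\ge D$. By Lemma 2, it follows that $|f_0^k|\le m$ for all $k$.

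*Driver.* We claim that
$$\eta\le a_0^k\le4^k\eta\qquad(1\le k\le k_0).\tag{16}$$
Lemma 2 gives the case $k=1$. Suppose that (16) holds at $k$, and let $(x_0,y_0)=(Da_0^k,b_0^k/D)$. We have $|b_0^k|\le2m$, so (11) gives
$$x_0\ge1/\eta,\qquad|y_0|\le1,\qquad|x_0y_0|\le\bar\mu/50 .\tag{17}$$
If $k<k_0$, the next step uses a value $\mu\in[\bar\mu,1]$. As $h_0\ge x_0/4$, Lemma 1(a) gives $|\upsilon_0|\le8/x_0\le x_0/10$. Thus $0.9a_0^k\le\hat a\le1.1a_0^k$. By (11), both $\hat a|f_0^{k+1}|$ and $\hat a^2$ are at most $0.011\mu$. Now (14) gives $1.9\hat a\le a_0^{k+1}\le2.1\hat a$, which proves (16).

In particular, $0<a_0^k\le1$. Also $|x_0^ky_0^k/\mu-1|\le2$ for the values of $k$ and $\mu$ in the lemma. This follows from (17) when $k\ge1$, and from $x_0^0y_0^0=1$ when $k=0$.

*Chain.* Let $g(f,\mu)=\sqrt{f^2/4+\mu}-f/2$. For $f\ge P$ and $0<\mu\le1$,
$$0<g\le\frac1P,\qquad\Big|\frac{\partial g}{\partial f}\Big|\le\frac1{P^2},\qquad\Big|\frac{\partial g}{\partial\mu}\Big|\le\frac1P .\tag{18}$$
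Put $f_i^{-1}=f_i^0$. By (3) and (7), for all $k\ge0$,
$$y_i^k=g(f_i^{k-1},\nu^k)(1-\xi_i^k),\qquad \xi_i^k=\frac{f_i^k-f_i^{k-1}}{\sqrt{(f_i^{k-1})^2+4\nu^k}} .\tag{19}$$
By (13),
$$f_i^k=f^*-2-a_0^k+\sum_{j<i}(2y_j^k-c_j).\tag{20}$$

We prove by induction on $k\le k_0$, and for each $k$ by induction on $i$, that
$$f_i^k\ge P,\qquad|f_i^k-f_i^{k-1}|\le2 .\tag{21}$$
By (19), these bounds imply $|\xi_i^k|\le2/P$, and hence that the pair is positive.

The first bound in (21) follows from (20), because the earlier $y_j^k$ are positive, $a_0^k\le1$ and $\sum_jc_j\le2/3$. The second is trivial for $k=0$. For $k\ge1$ and $j<i$, the relations (18), (19) and the induction hypothesis give
$$|y_j^k-y_j^{k-1}|\le\frac{|\xi_j^k|+|\xi_j^{k-1}|}P+\frac2{P^2}+\frac\gamma P\le\frac6{P^2}+\frac\gamma P .$$
Therefore, by (20),
$$|f_i^k-f_i^{k-1}|\le1+\frac{12m}{P^2}+\frac{2m\gamma}P\le2 .$$
This proves (21). Since $(\xi_i^k)^2\le4/P^2\le\gamma$, the chain pairs also satisfy the left side of (15).

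*Summation.* Every pair outside the clock has $x_i+y_i>0$ and $x_i-y_i\ge6\sqrt m$. As $\mu\le1$, this gives $\rho_i\ge3\sqrt m$. By (6), the residual of these pairs is at most
$$\frac{\omega(3\sqrt m)}{3\sqrt m}\Big(3\gamma\sqrt{2K+m}+2\Big)\le\frac{\omega(3\sqrt m)}{3\sqrt m}\cdot\frac{2000}{\alpha_2}.$$
The right side tends to $2000\,\omega_\infty/\alpha_2$, which is less than $\kappa\beta$ by (10). □

The last lemma is purely geometric. Let $\mathcal T$ be the set of points with $y=Mx+q$ whose chain pairs satisfy
$$|\min\{x_i,y_i\}|\le\delta\qquad(i=1,\dots,m).$$

**Lemma 4.** *A polygonal path in $\mathcal T$ that joins a point with $f_1\ge1$ to a point with $f_1\le-1$ has at least $2^m$ segments.*

*Proof.* Put $c_m=4^{-m}$. For $s\in\{-1,1\}^m$, define $G_{m+1}=0$ and $G_i=s_i(c_i+G_{i+1})$. Then
$$|G_{i+1}|\le\sum_{j>i}c_j\le\tfrac23\,4^{-i}.$$
It follows that $|G_1|<1$, that $s_iG_i\ge4^{-m}/3$, and that $G_{i+1}=|G_i|-c_i$.

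By continuity, the path contains a point $z_s$ with $f_1=G_1$. Since $x_i+y_i=|f_i|+2\min\{x_i,y_i\}$, equation (13) gives $|f_{i+1}-G_{i+1}|\le|f_i-G_i|+2\delta$ at this point. Hence
$$s_if_i\ge4^{-m}/3-2m\delta\ge25\delta\qquad(i=1,\dots,m).$$

Let $s\ne s'$, say $s_i=1$ and $s_i'=-1$. At $z_s$ we have $y_i\ge-\delta$ and $x_i\ge24\delta$. At $z_{s'}$ we have $x_i\ge-\delta$ and $y_i\ge24\delta$. At their midpoint, both $x_i$ and $y_i$ exceed $\delta$, so the midpoint is not in $\mathcal T$. Thus no segment of the path contains two of the $2^m$ points $z_s$. □

*Proof of Theorem 2.* Only (iii) remains. We first show that Algorithm 1 takes $\gamma^k=\gamma$ and $\lambda^k=1$ for all $k<k_0$. Suppose that this has happened before iteration $k$. By (7), every clock pair then equals $(\sqrt{\mu^k},\sqrt{\mu^k})$, and its weight is $\omega(1)=1$. For a trial value $\gamma'$ in (8), the clock alone has residual $\sqrt\ell\,\phi(\gamma')$.

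Any trial value larger than $\gamma$ is at least $\gamma/\alpha_2$. The function $\phi$ is convex and increasing with $\phi(0)=0$, so (12) gives
$$\sqrt\ell\,\phi(\gamma')\ge\sqrt\ell\,\phi(\gamma)/\alpha_2>\beta ,$$
and that value is rejected. For $\gamma$ itself, (12) and Lemma 3 give
$$\alpha_2\beta<r_{\nu^{k+1}}(x^k,y^k)\le\tfrac12(1+\alpha_2)\beta+\kappa\beta\le\beta .$$
Hence $\gamma^k=\gamma$. A full Newton step makes the residual of the clock zero. By Lemma 3, the total residual is then at most $\kappa\beta\le\sqrt{1-\sigma_1}\,\alpha_2\beta$. So (9) holds with $\lambda=1$.

Next let $k\ge k_0$ and $\mu=\mu^{k+1}\le\bar\mu$. We show that the segment from $(x^k,y^k)$ to $(x^{k+1},y^{k+1})$ lies in $\mathcal T$. Since $\omega\ge1$, both endpoints satisfy $|\upsilon_i|\le\beta\sqrt\mu$. By (4) and the concavity of the minimum, $\min\{x_i,y_i\}\ge-\beta\sqrt\mu$ on the whole segment. By the concavity of $\upsilon_\mu$ and the Newton equations,
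$$\upsilon_\mu(x_i^k+\lambda\Delta x_i^k,\ y_i^k+\lambda\Delta y_i^k)\le(1-\lambda)\,\upsilon_\mu(x_i^k,y_i^k)\le\beta\sqrt\mu\qquad(0\le\lambda\le1).$$
By (4), $\min\{x_i,y_i\}\le(1+\beta)\sqrt\mu\le\delta$ on the segment, as required.

For $k\le k_0$ we have $f_1^k\ge P\ge1$. Lemma 4 therefore shows that $f_1^k>-1$ for every iterate with $k\le2^m$. By (13), this means
$$a_0^k<f^*-1 .\tag{22}$$
At the solution, the launchers have $b=0$, and so $a_0=f_0=f^*$. Hence $\|x^k-x^*\|\ge D\ge1$.

Suppose now that $\|\min\{x^k,y^k\}\|_\infty\le1/(10mD)$. Then every pair of scale $D$ has $|\min\{a,b\}|\le1/(10m)$. For the launchers this minimum is $b$, so $f_0^k\ge f^*-0.1$ by Lemma 2. Consequently $a_0^k=f_0^k+b_0^k\ge f^*-0.2$, contrary to (22). Using (4) once more, we conclude that
$$(1+\beta)\sqrt{\mu^k}\ \ge\ \|\min\{x^k,y^k\}\|_\infty>\frac1{10mD}.$$
Since $\log D=O(m^{3/2})$, this proves (iii). □

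## 5. Concluding remarks

Theorem 1 applies only to neighborhoods that lie in the positive orthant. By Remark 2, the test stops enforcing positivity at the width $\beta=\omega_\infty/2$, and by Theorem 2 the algorithm is not polynomial beyond a constant multiple of that width. For the methods studied here, the interiority found in [12] is therefore necessary up to a constant factor in $\beta$. We have not located the exact threshold. The instances themselves are easy: with $\omega(\rho)=\rho$ and a small fixed $\beta$, the same algorithm brings $\mu$ below the bound in Theorem 2(iii) in $O(m^2)$ iterations.

The lower bound does not depend on a possible failure of the line search. Suppose that (9) is applied to the unweighted residual, and that $\gamma^k=0$ is taken when no trial value satisfies (8). This variant never fails and keeps $\|\Upsilon_\mu\|\le\beta\sqrt\mu$. The proof of Theorem 2 applies to it unchanged, because the clock has weight one and all other weights are at least one.

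After iteration $k_0$, the choice of direction is also immaterial. Lemma 4 applies to any continuation whose segments stay in the unweighted neighborhoods with $\mu\le\bar\mu$. To recover quickly, a method must raise $\mu$ again or leave these neighborhoods. Alternatively, it can prevent the damage by controlling the Newton step in a local norm, as in [5]. In our example, the vector $\xi$ of (7) has a component close to $-1$ in the very first step.

Our results concern the function $\upsilon_\mu$ and the unscaled direction. We have not treated the smoothed Fischer–Burmeister function, predictor–corrector variants, or the rescaled direction of [12] combined with a sublinear weight. The parameter $u$ is tuned to $O(m^{3/2})$ bits, so Theorem 2 is a worst case statement and does not conflict with the good numerical behavior reported in [4, 7].
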